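# Removing the cost of unknown smoothness with derivative feedback in continuum-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that maximize a function from noisy queries are tuned to its smoothness, which is rarely known. When only values are observed, this ignorance costs a polynomial factor in cumulative regret. Yet many simulators also return noisy derivatives. In this paper, we determine all the regret exponents that a single policy can achieve on an arbitrary family of Hölder, Sobolev or Matérn classes, in any dimension $d$ and with derivatives up to any order $m$. Two critical dimensions appear. If $d\le 2m$, one policy is minimax optimal on all classes, up to logarithms. If $2m<d<4m$, optimality over an unbounded range of smoothness is possible exactly above an explicit threshold. If $d\ge 4m$, it is impossible. The optimal policies integrate derivatives along paths of low regret, whose existence follows from real algebraic geometry.

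---

In nonparametric regression, not knowing the smoothness of the target costs at most a logarithmic factor. Bandits behave differently. A learner who suspects that the reward is rough has to search for narrow peaks, and this search is wasted when the reward is smooth. As a result, no policy is minimax optimal for two smoothness levels at once [13, 6, 11]. This obstruction was established for learners who observe values only. In many applications of Bayesian optimization, automatic differentiation or adjoint solvers also provide a noisy gradient [20]. Since a narrow peak is steep, derivatives should make it easier to find. We ask whether they remove the cost of adaptation, and what this cost is when they do not.

**Paper organization.** Section 1 sets up the problem and describes two sources of regret. Section 2 introduces tools to compare points through derivatives, and Section 3 turns them into an algorithm. The results are stated in Section 4. The regret bounds are proved in the appendix.

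**Contributions.** (*i*) Statistically, we characterize the achievable exponents by two explicit inequalities. With gradients, adaptation is free for $d\le2$. For $d=3$, it is free across all Hölder classes of order at least $4$ and all Matérn classes of order at least $7$, and these thresholds are sharp. For $d\ge4$, it can be free only on bounded ranges of smoothness. (*ii*) Algorithmically, we reach every achievable trade-off with one procedure, indexed by a single budget. It knows neither the smoothness nor the norm of the reward.

**Related work.** With values only and known smoothness $\nu$, the minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms, for Hölder classes [12] and Matérn classes [15, 17]. Locatelli and Carpentier [13] proved that adaptation is impossible. Hadiji [6] found all optimal trade-offs on the interval, under a Hölder condition at the maximizer. Liu and Singh [11] treated pairs of Matérn classes for $d=1$ and integer Sobolev orders, and left $d>1$ open. The case $m=0$ of our result answers their question. Our needle lower bound follows these works, and the idea of coarsening the discretization over time is Hadiji's.

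For gradient feedback, Shekhar and Javidi [16] obtain polylogarithmic regret under a Gaussian process prior with additional prior knowledge. Kirschner, Lattimore and Krause [9] give bounds for a known kernel through partial monitoring. We know of no earlier result on the cost of adaptation with derivative feedback. Derivative data are known to speed up regression [7, 2], and the role of the dimension in whether a derivative energy detects spikes is familiar in semi-supervised learning [14].

Our algorithm borrows gap-weighted designs and their stopping rule from [18], barycentric spanners from [1], and the allocation of samples across scales from multilevel Monte Carlo [8].

## 1 Bandits with derivative feedback

In this section, we define the model and explain informally where the exponents come from.

Let $\mathcal X=[0,1]^d$ and fix an integer $m\ge0$. At each round $t\le T$, a possibly randomized policy, which knows $T$, selects $X_t\in\mathcal X$ and observes

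$$Y_{t,a}=\partial^a f(X_t)+\xi_{t,a},\qquad a\in\mathbb N^d,\quad |a|\le m.$$

The $\xi_{t,a}$ are independent standard Gaussian variables. With $\Delta_f=\max f-f$, the regret is

$$R_T(f)=\mathbb E_f\sum_{t\le T}\Delta_f(X_t),\qquad R_T(\mathcal F)=\sup_{f\in\mathcal F}R_T(f).$$

By a *class* we mean a set

$$\mathcal F=\{f:\ \|f\|_{W^{s,p}(\mathcal X)}\le L,\ \|f\|_\infty\le1\},\qquad L>0,\quad 1\le p\le\infty,\quad \nu:=s-d/p>m.$$

The last condition makes the observed derivatives continuous. Hölder classes correspond to $p=\infty$ and $s=\nu$. The reproducing kernel Hilbert space of the Matérn kernel of order $\nu$ corresponds, with an equivalent norm, to $p=2$ and $s=\nu+d/2$. We write $q=\max(d-2m,0)$ and attach two numbers to each class:

$$\alpha=\frac{q}{\nu},\qquad \beta=\frac{d}{s+2m}. \tag{1}$$

### 1.1 Information as a weighted energy

Let $\mu$ be the expected occupation measure of the queries under $f$. The chain rule for the Kullback–Leibler divergence gives

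$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f+g})=\frac12\int\sum_{|a|\le m}(\partial^a g)^2\,d\mu. \tag{2}$$

For $m=1$, gradients thus contribute the Dirichlet energy of $g$ weighted by $\mu$. This energy is large for a steep perturbation. It is small for a perturbation that varies only where the policy rarely goes.

### 1.2 Needles and peaks

**Needles.** A region of gap $\varepsilon$ may hide a bump of height $2\varepsilon$ and width $h\gtrsim\varepsilon^{1/\nu}$. There are $h^{-d}$ possible locations. Each takes $h^{2m}/\varepsilon^2$ queries to inspect, at regret $\varepsilon$ per query. For the worst $h$, the search costs $\varepsilon^{-1-\alpha}$.

**Peaks.** The reward may have $w^{-d}$ peaks of width $w$, separated by valleys of depth $w^s$. Raising one of them by $\varepsilon$ need only change the derivatives in the valleys, where queries are expensive. For $w^{s+2m}=\varepsilon$, derivatives are no cheaper than values, and comparing the peaks costs $\varepsilon^{-1-\beta}$.

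The two costs play different roles in adaptation. Protection against needles is paid for even when the reward is smooth. Valleys can be seen in the data, so their cost needs to be paid only when they are present. Adaptation should therefore be free when peaks are sufficiently more expensive than needles.

## 2 Comparing points along paths

In this section, we give the two tools behind the algorithm. The first is a classical form of Taylor's formula along a curve, as used by Whitney [19].

**Proposition 1 (Transport of Taylor polynomials).** *Let $m\ge1$ and $f\in C^m(\mathcal X)$, and set $J_y(z)=\sum_{|a|<m}\partial^af(y)(z-y)^a/a!$. For any polygonal path $\gamma$ from $v$ to $v'$ in $\mathcal X$,*

$$J_{v'}(z)-J_v(z)=\int_\gamma\ \sum_{i=1}^d\sum_{|a|=m-1}\partial^{a+e_i}f(y)\,\frac{(z-y)^a}{a!}\,dy_i. \tag{3}$$

*Proof.* Differentiate $J_y(z)$ in $y_i$. The terms involving derivatives of $f$ of order less than $m$ cancel in pairs. What remains is the coefficient of $dy_i$ in (3). ∎

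Since $J_z(z)=f(z)$, this identity carries a measurement made at one point to the value at another. Inside a cube of side $r$, along a path of length $O(r)$, estimating the integral to accuracy $\varepsilon$ takes about $r^{2m}/\varepsilon^2$ queries rather than $1/\varepsilon^2$.

These queries should have low regret. Straight segments are not enough, since they leave a curved ridge of the reward. The second tool provides short paths that follow such ridges.

**Proposition 2 (Superlevel sets of polynomials; [21, Chapter 4], see also [3]).** *For all $d,k$, there is a constant $M_0$ with the following property. For every polynomial $P$ of degree at most $k$, the set $\{x\in[0,1]^d:P(x)\ge0\}$ has at most $M_0$ connected components. Any two points of one component are joined, inside it, by a path of length at most $M_0$.*

The constant does not depend on the coefficients of $P$. We use this result only in the analysis, as the algorithm finds its paths by searching a grid.

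## 3 Implementation

In this section, we describe the policy. Besides $d$, $m$ and $T\ge2$, its only input is a budget $B\in[\sqrt T,T]$. Set

$$K=d+\lceil\log_2T\rceil,\qquad D=\binom{K+d}{d},\qquad \Lambda=D^2K^5.$$

The slowly growing number $K$ stands in for all unknown degrees and constants. Let $N$ be the power of two in $[T^2,2T^2)$ and let $G=\{0,1/N,\dots,1\}^d$. A *grid path* is a sequence of axis-parallel segments joining neighbors in $G$. Let $\mathcal Q_r$ denote the set of closed dyadic cubes of side $r$ in $\mathcal X$.

The policy maintains an active set $S\subset G$ and a price function $\pi$ on $G$, which estimates the gap.

> **Algorithm 1: Elimination with priced paths.**
> Start from $S_0=G$ and $\pi_0\equiv1$. For $\ell=0,1,\dots$, with $\varepsilon_\ell=2^{-\ell}$:
>
> 1. If $\varepsilon_\ell<T^{-1/2}$, *commit*: play one point of $S_\ell$ in all remaining rounds.
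> 2. Build the plan of Section 3.1 for $(\varepsilon_\ell,S_\ell,\pi_\ell)$, and let $\Pi_\ell$ be its price. If $\Pi_\ell>T\varepsilon_\ell$, commit.
> 3. Run the plan and compute $\hat f$ on $S_\ell$ as in Section 3.2.
> 4. Set $S_{\ell+1}=\{x\in S_\ell:\ \max_{S_\ell}\hat f-\hat f(x)\le\tfrac34\varepsilon_\ell\}$.
> 5. Set $\pi_{\ell+1}=\varepsilon_{\ell+1}$ on $S_{\ell+1}$, and $\pi_{\ell+1}=\pi_\ell$ elsewhere.
>
> The procedure is interrupted after $T$ queries.

### 3.1 Building a plan

We drop the index $\ell$.

**Resolution.** Let $h$ be the smallest number of the form $2^{-j}$, $j\ge0$, such that

$$\varepsilon h^{-d}\le B\qquad\text{and}\qquad h^{-q}\le B\varepsilon. \tag{4}$$

The value $h=1$ satisfies (4). Any solution has $h\ge T^{-3/2}\ge1/N$, so all the cubes below have their corners in $G$.

**Anchors.** Assign each point of $S$ to one cube of $\mathcal Q_h$ containing it, and let $S_Q$ be the set assigned to $Q$. Choose a set $V_Q\subset S_Q$ of at most $D$ *anchors*, and weights $|\lambda_v(x)|\le2$, such that

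$$P(x)=\sum_{v\in V_Q}\lambda_v(x)P(v)\qquad\text{for all }x\in S_Q\text{ and }\deg P\le K. \tag{5}$$

To see that they exist, consider the vectors of monomials at the points of $S_Q$. Extract a basis of their span with maximal absolute determinant, and apply Cramer's rule. This gives weights bounded by $1$, and the bound $2$ can be reached in polynomial time [1].

**Links.** This step is skipped when $m=0$. Process the scales $r=2h,4h,\dots,1$ in this order. For $Q\in\mathcal Q_r$, let $U_Q$ be the union of the sets $V_{Q'}$ over the $2^d$ children $Q'$ of $Q$. Two points are *$\tau$-linked* in $Q$ if they are joined by a grid path in $Q$, of length at most $Kr$, whose vertices all satisfy $\pi\le\tau$.

For each $\tau\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, greedily extract an inclusion-maximal subset of $U_Q$ with no two $\tau$-linked points. Let $\tau_Q$ be the smallest $\tau$ for which this subset has at most $K$ points, and let $V_Q$ be that subset. The value $\tau=1$ always qualifies, because $K\ge d$.

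By maximality, each $v\in U_Q\setminus V_Q$ is $\tau_Q$-linked to a point of $V_Q$. We choose one such point as its *parent*, and one such path from the parent to $v$ as its *link*. Since $K\le D$, we always have $|V_Q|\le D$ and $|U_Q|\le2^dD$.

**Queries.** Let $n_r=\lceil\Lambda r^{2m}/\varepsilon^2\rceil$. For a dyadic scale $w\in[h,1]$, call *roots* the points of $\bigcup_{Q\in\mathcal Q_w}V_Q$. The plan with cut $w$ makes two kinds of queries:

- each root is queried $n_1$ times, at price $\varepsilon$ per query;
- each link of each cube $Q\in\mathcal Q_r$, for $h<r\le w$, is queried at $n_r$ independent points, uniform in arc length, at price $\tau_Q$ per query.

Its total price is

$$\Pi(w)=\varepsilon n_1\sum_{Q\in\mathcal Q_w}|V_Q|+\sum_{h<r\le w}n_r\sum_{Q\in\mathcal Q_r}\tau_Q\,|U_Q\setminus V_Q|. \tag{6}$$

We take $w=h$ if $m=0$, and a minimizer of (6) otherwise.

### 3.2 Computing the estimates

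Let $z$ be an anchor. If $m=0$, let $\hat y_z$ be the average of the values observed at $z$.

If $m\ge1$, follow parents from $z$ until a root $v$ is reached. This chain uses at most one link per scale, and its link at scale $r$ lies in a cube of side $r$ that contains $z$. By Proposition 1, $f(z)$ equals $J_v(z)$ plus the integrals (3) over the links of the chain. We define $\hat y_z$ by estimating each of these terms. In $J_v(z)$, derivatives are replaced by their empirical means. The integral over a link $\gamma$, of length $|\gamma|$, is replaced by the average over its queries of

$$|\gamma|\sum_{i=1}^d\sum_{|a|=m-1}Y_{t,a+e_i}\,\frac{(z-X_t)^a}{a!}\,\dot\gamma_{t,i}, \tag{7}$$

where $\dot\gamma_t$ is the unit tangent at the sampled position.

Finally, we set $\hat f(x)=\sum_{z\in V_Q}\lambda_z(x)\hat y_z$ for $x\in S_Q$ and $Q\in\mathcal Q_h$. Links can be found by breadth-first search, so the number of arithmetic operations is polynomial in $T$ for fixed $d$ and $m$.

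## 4 Statistical analysis

In this section, we answer two questions.

1. Which regret exponents can one policy achieve on several classes?
2. When can it match the best policy for each class?

**Theorem 1 (Regret bounds).** *Let $\mathcal F$ be a class with exponents $\alpha,\beta$ as in (1), and let $T\ge2$.*

*(a) There is a constant $C$, independent of $T$ and $B$, such that Algorithm 1 satisfies*

$$R_T(\mathcal F)\le C(\log T)^{3d+7}\Big(B+TB^{-\frac1{1+\alpha}}+T^{\frac{1+\beta}{2+\beta}}\Big).$$

*(b) For any class $\mathcal F'$, there is a constant $c>0$, independent of $T$, such that every policy satisfies*

$$R_T(\mathcal F)\ge c\,T^{\frac{1+\beta}{2+\beta}}\qquad\text{and}\qquad R_T(\mathcal F)\ge c\,T\big(1+R_T(\mathcal F')\big)^{-\frac1{1+\alpha}}.$$

Part (a) is proved in Appendix B and part (b) in Appendix C.

Let $I$ be any nonempty family of classes. A function $\theta:I\to[0,1]$ is *achievable* if one sequence of policies, indexed by $T$, satisfies $R_T(\mathcal F)\le T^{\theta(\mathcal F)+o(1)}$ for each $\mathcal F\in I$.

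**Theorem 2 (Achievable exponents).** *A function $\theta:I\to[0,1]$ is achievable if and only if, for all $\mathcal F,\mathcal F'\in I$,*

$$\theta(\mathcal F)\ge\frac{1+\beta(\mathcal F)}{2+\beta(\mathcal F)}\qquad\text{and}\qquad \big(1+\alpha(\mathcal F)\big)\big(1-\theta(\mathcal F)\big)\le\theta(\mathcal F'). \tag{8}$$

*In that case, Algorithm 1 with $B=T^{\inf\theta}$ has regret $O(T^{\theta(\mathcal F)}\log^{3d+7}T)$ on each $\mathcal F\in I$.*

*Proof.* Necessity follows from Theorem 1(b). Conversely, assume (8) and let $b=\inf\theta$. The first inequality gives $b\ge1/2$, so $B=T^b$ is a valid budget. The second gives $1-b/(1+\alpha(\mathcal F))\le\theta(\mathcal F)$. Hence each of the three terms in Theorem 1(a) is at most $T^{\theta(\mathcal F)}$. ∎

A family with a single class gives the benchmark for adaptation, namely the minimax exponent for known smoothness:

$$\theta^*=\frac{1+\kappa}{2+\kappa},\qquad\kappa=\max(\alpha,\beta).$$

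We say that adaptation is *free* on $I$ if $\theta^*$ is achievable on $I$. Algorithm 1 is then minimax optimal on every class of $I$, up to logarithmic factors.

**Corollary 3 (Two critical dimensions).** *Adaptation is free on $I$ if and only if*

$$\sup_I\frac{1+\alpha}{2+\kappa}\le\inf_I\frac{1+\kappa}{2+\kappa}. \tag{9}$$

*In particular:*

- *If $d\le2m$, it is free on the family of all classes.*
- *If $2m<d<4m$ and $\nu$ is unbounded on $I$, it is free if and only if every class of $I$ satisfies*
$$\nu\ge\frac{(d-2m)(4m+2d/p)}{4m-d}.$$
- *If $d\ge4m$ and $\nu$ is unbounded on $I$, it is not free.*

*Proof.* Condition (9) is (8) for $\theta=\theta^*$. If $\nu$ is unbounded on $I$, its right side equals $1/2$. It then requires $2\alpha\le\max(\alpha,\beta)$ for every class, which is equivalent to $2\alpha\le\beta$. This always holds when $d\le2m$, since $\alpha=0$. When $d>2m$, it reads $(4m-d)\nu\ge(d-2m)(4m+2d/p)$, whose right side is positive. ∎

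The table gives the largest unbounded range on which adaptation is free, for gradient feedback ($m=1$).

| Dimension | Hölder classes | Matérn classes |
|---|---|---|
| $d\le2$ | all $\nu>1$ | all $\nu>1$ |
| $d=3$ | $\nu\ge4$ | $\nu\ge7$ |
| $d\ge4$ | none | none |

Condition (9) also settles bounded ranges. For $m=1$ and $d=4$, adaptation is free on the Hölder classes with $4\le\nu\le12$. Both sides of (9) then equal $9/16$, and the interval cannot be extended at either end.

For $m=0$, we have $\kappa=\alpha=d/\nu$, so two classes with different $\nu$ are never compatible. Theorem 2 then gives the trade-offs $\max\{b,\,1-b\nu/(\nu+d)\}$ for $b\in[1/2,1]$. These agree with [6, 11] when $d=1$.

## 5 Conclusion

With derivative feedback, the regret has two sources, and only the search for hidden needles obstructs adaptation. Comparing the two gives all achievable exponents, together with the critical dimensions $2m$ and $4m$. Our bounds match in the power of $T$, and we have not determined the logarithmic factors. The algorithm works on a grid with about $T^{2d}$ points, so a practical version would need a more economical representation of prices and paths.

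## References

[1] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[2] L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.

[3] D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*, 2006.

[4] F. Demengel, G. Demengel. *Functional Spaces for the Theory of Elliptic Partial Differential Equations*. Springer, 2012.

[5] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

[6] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

[7] P. Hall, A. Yatchew. Nonparametric estimation when data on derivatives are available. *Ann. Statist.*, 2007.

[8] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

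[9] J. Kirschner, T. Lattimore, A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.

[10] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] Y. Liu, A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. *AISTATS*, 2023.

[12] Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.

[13] A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

[14] B. Nadler, N. Srebro, X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *NeurIPS*, 2009.

[15] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[16] S. Shekhar, T. Javidi. Significance of gradient information in Bayesian optimization. *AISTATS*, 2021.

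[17] S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

[18] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

[19] H. Whitney. Functions differentiable on the boundaries of regions. *Ann. of Math.*, 1934.

[20] J. Wu, M. Poloczek, A. G. Wilson, P. Frazier. Bayesian optimization with gradients. *NeurIPS*, 2017.

[21] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.

## A Function classes

In this section, we collect the properties of $W^{s,p}$ that we use. Constants $C$ and $c$ depend only on $d$, $m$ and the classes involved, and may change from line to line.

For integer $s$, the seminorm $|f|_{s,p,Q}$ is the $L^p(Q)$ norm of the derivatives of order $s$. For $s=j+\vartheta$ with $j$ an integer and $0<\vartheta<1$,

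$$|f|_{s,p,Q}^p=\sum_{|a|=j}\iint_{Q\times Q}\frac{|\partial^af(x)-\partial^af(y)|^p}{|x-y|^{d+\vartheta p}}\,dx\,dy,$$

with the Hölder seminorm when $p=\infty$. The norm adds the $L^p$ norms of the derivatives of order at most $\lfloor s\rfloor$.

**Embedding.** The space $W^{s,p}(\mathcal X)$ embeds in the Hölder spaces of all orders below $\nu$ [4]. Hence every $f\in\mathcal F$ is $C^m$ and satisfies

$$\max_{|a|\le m}\|\partial^af\|_\infty\le C,\qquad |f(x)-f(y)|\le C|x-y|^{\min(\nu,1)/2}. \tag{10}$$

**Polynomial approximation.** Let $k=\lceil s\rceil-1$ and $E_Q=\min_{\deg P\le k}\|f-P\|_{L^\infty(Q)}$. The Bramble–Hilbert lemma [5] states that $\min_{\deg P\le k}\|f-P\|_{W^{s,p}(\mathcal X)}\le C|f|_{s,p,\mathcal X}$. For $p=\infty$, this is Taylor's formula. The embedding and a rescaling then give $E_Q\le Cr^{\nu}|f|_{s,p,Q}$ for $Q\in\mathcal Q_r$.

The vector $(|f|_{s,p,Q})_{Q\in\mathcal Q_r}$ has $\ell^p$ norm at most $C$. By Hölder's inequality, its $\ell^1$ norm is at most $Cr^{-d(1-1/p)}$. Therefore

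$$\max_{Q\in\mathcal Q_r}E_Q\le Cr^\nu,\qquad\sum_{Q\in\mathcal Q_r}E_Q\le Cr^{s-d}. \tag{11}$$

**Bumps.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, equal to $1$ on $[-\frac14,\frac14]^d$ and compactly supported in $(-\frac12,\frac12)^d$. If the $z_i$ are the centers of disjoint open cubes of side $w\le1$, then

$$\Big\|\varphi\Big(\frac{\cdot-z_i}{w}\Big)\Big\|_{W^{s,p}}\le Cw^{-\nu},\qquad\Big\|\sum_i\varphi\Big(\frac{2(\cdot-z_i)}{w}\Big)\Big\|_{W^{s,p}}\le Cw^{-s}. \tag{12}$$

The first bound is a change of variables. For the second, the supports are disjoint, so the derivatives of order $j$ of the sum are at most $Cw^{-j}$. Their increments are at most $Cw^{-j}\min(1,|x-y|/w)$. For finite $p$, we conclude with $\int\min(1,|x|/w)^p|x|^{-d-\vartheta p}dx=Cw^{-\vartheta p}$. For $p=\infty$, we use $\min(1,t)\le t^\vartheta$.

## B Regret analysis

This section proves Theorem 1(a).

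### B.1 Outline and conventions

Fix $f\in\mathcal F$ and set

$$u=B^{-1/(1+\alpha)},\qquad\delta=(KD)^2u.$$

A phase is *reliable* if $\varepsilon_\ell\ge\delta$. We show that in reliable phases the estimates are accurate, prices track gaps, and the plans are cheap. Later phases may be biased. They only select among points that are already $O(\delta)$-optimal, and the stopping rule limits what they spend.

Since $R_T(f)\le2T$, we may assume that $T$, and hence $K$, exceeds any constant that depends only on $d$, $m$ and $\mathcal F$. For the analysis, we let the phases continue beyond round $T$ until the algorithm commits, and we count the regret of the first $T$ queries only. Let $\ell^*\le K$ be the phase in which it commits.

Define the grid gap and the discretization error by

$$\Gamma=\max_Gf-f,\qquad\omega=\sup\{|f(x)-f(y)|:\ |x-y|_\infty\le3/N\}.$$

Then $\Gamma\le\Delta_f\le\Gamma+\omega$.

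### B.2 Control of biases

**Lemma 4 (Discretization and interpolation).** *We have $\omega\le\delta$. In a reliable phase, for all $Q\in\mathcal Q_h$ and $x\in S_Q$,*

$$\Big|f(x)-\sum_{z\in V_Q}\lambda_z(x)f(z)\Big|\le\frac{\varepsilon}{16}.$$

*Proof.* By (10), $\omega\le CT^{-\min(\nu,1)}$. Moreover, $1/(1+\alpha)\le\min(\nu,1)$, because $\nu<1$ forces $m=0$ and $\alpha=d/\nu$. Since $B\le T$, we get $\omega\le Cu\le\delta$.

For the second claim, let $\rho=\varepsilon/(KD)$, so that $KDu\le\rho\le1$, and let $\tilde h=\rho^{1/\nu}$. Since $d\le q+2m$ and $\nu>m$, we have $d/\nu\le\alpha+2$. Using $u^{-1-\alpha}=B$,

$$\varepsilon\tilde h^{-d}\le KD\,\rho^{-1-\alpha}\le B,\qquad\tilde h^{-q}=\rho^{-\alpha}\le u^{-\alpha}=Bu\le B\varepsilon.$$

Both constraints in (4) remain true when $h$ increases, so $h\le2\tilde h$. Since $k\le K$, (5) and (11) bound the interpolation error by

$$(1+2D)E_Q\le CD\rho=C\varepsilon/K\le\varepsilon/16.\qquad∎$$

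### B.3 Concentration

**Lemma 5 (Anchor estimates).** *With probability at least $1-1/T$, we have $|\hat y_z-f(z)|\le\varepsilon_\ell/(32D)$ for all anchors $z$ of all phases $\ell<\ell^*$.*

*Proof.* Condition on the history before a phase, which fixes its plan. The estimate $\hat y_z$ is unbiased and is a sum of independent terms. The root term is Gaussian, with variance at most $C/n_1\le C\varepsilon^2/\Lambda$.

On the link at scale $r$, we have $|\gamma|\le Kr$ and $|z-X_t|_\infty\le r$. Given the sampled position, the variable (7) is Gaussian. By (10), its mean and standard deviation are at most $CKr^m$ in absolute value. By Hoeffding's lemma applied to the conditional mean, the centered variable is sub-Gaussian with variance proxy $CK^2r^{2m}$. Its average over $n_r$ queries has proxy at most $CK^2\varepsilon^2/\Lambda$.

There are at most $\log_2N\le2K$ scales, so $\hat y_z-f(z)$ has proxy at most $CK^3\varepsilon^2/\Lambda=C\varepsilon^2/(KD)^2$. The claimed bound thus fails with probability at most $2e^{-cK^2}$. There are at most $K$ executed phases, each with at most $(N+1)^d$ anchors. Since $K\ge\log_2T$, a union bound concludes for large $T$. ∎

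From now on, we work on this event. Together with Lemma 4, it gives $|\hat f-f|\le\varepsilon_\ell/8$ on $S_\ell$ in every reliable phase $\ell<\ell^*$.

### B.4 Regret decomposition

**Lemma 6 (Prices track gaps).** *For every $\ell\le\ell^*$, we have $\Gamma\le2\pi_\ell+2\delta$ on $G$. If phase $\ell$ is reliable, then also $\Gamma\le2\varepsilon_\ell$ on $S_\ell$ and $\pi_\ell\le\max(\varepsilon_\ell,2\Gamma)$ on $G$.*

*Proof.* Let $\ell_\delta$ be the first index with $\varepsilon_{\ell_\delta}<\delta$. We claim that, for $j\le\min(\ell_\delta,\ell^*)$,

$$\{x\in G:\Gamma(x)\le\varepsilon_j\}\subset S_j\subset\{x\in G:\Gamma(x)\le2\varepsilon_j\}. \tag{13}$$

This holds for $j=0$ because $|f|\le1$. Suppose it holds for a reliable phase $j<\ell^*$. Then $S_j$ contains a maximizer of $f$ on $G$, so $\max_{S_j}\hat f-\hat f$ is within $\varepsilon_j/4$ of $\Gamma$ on $S_j$. Points with $\Gamma\le\varepsilon_j/2$ are therefore kept, and every kept point has $\Gamma\le\varepsilon_j$. This is (13) for $j+1$.

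For $x\in G$, we have $\pi_\ell(x)=\varepsilon_j$, where $j\le\ell$ is the last index with $x\in S_j$. If $j\le\ell_\delta$, then $\Gamma(x)\le2\varepsilon_j$. Otherwise $x\in S_{\ell_\delta}$, and $\Gamma(x)\le2\delta$. This proves the first statement.

If phase $\ell$ is reliable, (13) gives $\Gamma\le2\varepsilon_\ell$ on $S_\ell$. If moreover $j<\ell$, then $x\notin S_{j+1}$, and (13) gives $\Gamma(x)>\varepsilon_j/2$. ∎

Every query lies within $1/N$ of a grid point where $\pi_\ell$ is at most the price of that query. This includes the queries made after committing, to which we assign the price $\varepsilon_{\ell^*}$. By Lemmas 4 and 6, the gap of a query is at most twice its price plus $2\delta+2\omega\le4\delta$. Hence

$$\sum_{t\le T}\Delta_f(X_t)\le4T\delta+2\sum_{\ell<\ell^*}\Pi_\ell+2T\varepsilon_{\ell^*}. \tag{14}$$

### B.5 The price of a plan

In this subsection, we consider a reliable phase in which a plan is built.

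**Lemma 7 (Cheap links).** *If $m\ge1$, then $\tau_Q\le12\varepsilon+8E_Q$ for every $Q\in\mathcal Q_r$ with $r>h$.*

*Proof.* Let $P$ attain $E_Q$, and set

$$Z=\{x\in Q:\ P(x)\ge\max_Gf-2\varepsilon-E_Q\}.$$

By Lemma 6, $U_Q\subset S\cap Q\subset Z$. On $Z$, we have $\Gamma\le2\varepsilon+2E_Q$.

By Proposition 2, rescaled to $Q$, the set $Z$ has at most $M_0$ components. Two points of $U_Q$ in the same component are joined in $Z$ by a path of length at most $M_0r$. Cut this path into at most $M_0rN+1$ arcs of length at most $1/N$, and round their endpoints to nearest grid points, which lie in $Q$. Consecutive rounded points differ by at most $2/N$ in each coordinate. Join them by coordinatewise monotone grid paths.

The result is a grid path in $Q$ of length at most $2d(M_0+1)r\le Kr$. Its vertices are within $3/N$ of $Z$ in the sup norm. At these vertices,

$$\Gamma\le2\varepsilon+2E_Q+\omega\le3\varepsilon+2E_Q,$$

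so $\pi\le6\varepsilon+4E_Q$ by Lemma 6.

Thus, for $\tau\ge6\varepsilon+4E_Q$, a subset of $U_Q$ with no $\tau$-linked pair has at most one point in each component of $Z$. It therefore has at most $M_0\le K$ points. Rounding $\tau$ up to a dyadic value proves the claim when $6\varepsilon+4E_Q\le1$. Otherwise, the claim follows from $\tau_Q\le1$. ∎

**Lemma 8 (Total price).** *The plan has price $\Pi\le CKD\Lambda\,(B+\varepsilon^{-1-\beta})$.*

*Proof.* For any cut $w$, the roots cost at most $2D\Lambda w^{-d}/\varepsilon$. If $m=0$, then $w=h$ and $q=d$, so this is at most $2D\Lambda B$ by (4).

Let $m\ge1$. It suffices to bound (6) for one cut. Let $w_0$ be the largest dyadic scale not exceeding $\varepsilon^{1/(s+2m)}$, and take $w=\max(h,w_0)$. The roots cost at most $CD\Lambda\,\varepsilon^{-1-\beta}$.

Links occur only at scales $h<r\le w_0$. By Lemma 7 and (11), scale $r$ costs at most $CD\Lambda\,\Psi(r)$, where

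$$\Psi(r)=r^{-d}(\varepsilon+r^s)\Big(1+\frac{r^{2m}}{\varepsilon^2}\Big).$$

If $r^s\le\varepsilon$, then (4) gives

$$\Psi(r)\le2\varepsilon r^{-d}+2r^{-q}/\varepsilon\le4B.$$

If $r^s>\varepsilon$, then also $r^m>\varepsilon$, so $\Psi(r)\le4r^{s+2m-d}/\varepsilon^2$. There are two cases.

- If $s+2m\ge d$, the bound $r\le\varepsilon^{1/(s+2m)}$ gives $\Psi(r)\le4\varepsilon^{-1-\beta}$.
- If $s+2m<d$, the bound $r>\varepsilon^{1/s}$ gives $\Psi(r)\le4\varepsilon^{-1-q/s}\le4\varepsilon^{-1-\alpha}\le4B$. The last step uses $\varepsilon\ge\delta\ge u$.

Summing over at most $2K$ scales proves the lemma. ∎

### B.6 Summing over the phases

Consider the at most $K+1$ quantities $\Pi_0,\dots,\Pi_{\ell^*-1},T\varepsilon_{\ell^*}$ in (14). By the stopping rule, the one with index $\ell$ is at most $T\varepsilon_\ell$. If $\varepsilon_\ell<\max(\delta,T^{-1/2})$, it is therefore at most $T\delta+B$.

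Otherwise, phase $\ell$ is reliable and its plan is built. The quantity then equals $\min(\Pi_\ell,T\varepsilon_\ell)$, whether or not the algorithm commits. By Lemma 8, it is at most

$$CKD\Lambda\Big(B+\min(\varepsilon_\ell^{-1-\beta},T\varepsilon_\ell)\Big)\le CKD\Lambda\Big(B+T^{\frac{1+\beta}{2+\beta}}\Big).$$

The complement of the event of Lemma 5 adds at most $2$ to the expected regret. Altogether,

$$R_T(f)\le CK^7D^3\Big(B+Tu+T^{\frac{1+\beta}{2+\beta}}\Big).$$

Since $D\le(K+1)^d$ and $K\le C\log T$, Theorem 1(a) follows. ∎

## C Lower bounds

This section proves Theorem 1(b). We fix a policy and apply a standard averaging argument (see [10, Chapter 15]) to the two constructions of Section 1.2.

**Lemma 9 (Testing).** *Let $A_1,\dots,A_M$ be disjoint sets, with $M\ge4$. Let $f_i=f_0+g_i$ satisfy $\Delta_{f_i}\ge\varepsilon$ outside $A_i$, and write $\mathrm{KL}_i=\mathrm{KL}(\mathbb P_{f_0},\mathbb P_{f_i})$. If $\sum_i\mathrm{KL}_i\le M/8$, then $\max_{1\le i\le M}R_T(f_i)\ge T\varepsilon/2$.*

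*Proof.* Let $T_i$ be the number of queries in $A_i$. Pinsker's inequality gives $\mathbb E_{f_i}T_i\le\mathbb E_{f_0}T_i+T\sqrt{\mathrm{KL}_i/2}$. By Jensen's inequality, the average of the right side over $i$ is at most $T/M+T/4\le T/2$. It remains to use $R_T(f_i)\ge\varepsilon(T-\mathbb E_{f_i}T_i)$. ∎

Below, $\eta>0$ is a small constant, on which the constants $C$ do not depend.

### C.1 Peaks

Let $w=1/\lceil4T^{1/(2s+4m+d)}\rceil$. Tile $\mathcal X$ by $M=w^{-d}\ge4$ cubes of side $w$, with interiors $A_i$ and centers $z_i$. Set

$$\varepsilon=\eta w^{s+2m},\qquad f_0=\eta w^s\sum_i\varphi\Big(\frac{2(\cdot-z_i)}w\Big),\qquad g_i=\varepsilon\varphi\Big(\frac{\cdot-z_i}w\Big).$$

By (12), $f_0$ and all the $f_i=f_0+g_i$ belong to $\mathcal F$ for small $\eta$. We have $f_i(z_i)=\eta w^s+\varepsilon$, while $f_i\le\eta w^s$ outside $A_i$.

The function $g_i$ is constant on the cube $z_i+w[-\frac14,\frac14]^d$, which contains the support of the $i$-th peak. Wherever a derivative of $g_i$ of positive order is nonzero, we therefore have $\Delta_{f_0}=\eta w^s$. Since the $g_i$ have disjoint supports,

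$$\sum_i\sum_{|a|\le m}(\partial^ag_i)^2\le\varepsilon^2+C\varepsilon^2w^{-2m}\,\frac{\Delta_{f_0}}{\eta w^s}=\varepsilon^2+C\varepsilon\Delta_{f_0}.$$

Suppose that $R_T(f_0)\le T\varepsilon$. Then (2) and the choice of $w$ give

$$\sum_i\mathrm{KL}_i\le CT\varepsilon^2\le C\eta^2M\le M/8$$

for small $\eta$, and Lemma 9 applies. Otherwise, $f_0$ itself has regret above $T\varepsilon$. In both cases,

$$R_T(\mathcal F)\ge T\varepsilon/2\ge c\,T^{1-\frac{s+2m}{2s+4m+d}}=c\,T^{\frac{1+\beta}{2+\beta}}.$$

### C.2 Needles

Let $\rho=(1+R_T(\mathcal F'))^{-1/(1+\alpha)}\le1$ and $\varepsilon=\eta\rho$. Set

$$h=\frac1{2\lceil4\rho^{-1/\nu}\rceil}\quad\text{if }d>2m,\qquad h=\frac18\quad\text{if }d\le2m.$$

In both cases,

$$\rho h^{-\nu}\le C\qquad\text{and}\qquad h^{d-2m}\le C\rho^\alpha. \tag{15}$$

Tile the half cube $\{x_1\le\frac12\}$ by $M=h^{-d}/2\ge4$ cubes of side $h$, with interiors $A_i$ and centers $z_i$. Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\frac12]$ and satisfies $\chi(1)=1$. Set

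$$f_0(x)=\varepsilon\chi(x_1),\qquad g_i=2\varepsilon\varphi\Big(\frac{\cdot-z_i}h\Big).$$

For small $\eta$, we have $f_0\in\mathcal F'$, since $f_0$ is a small multiple of a fixed smooth function. By (12) and (15), we also have $f_i=f_0+g_i\in\mathcal F$. Moreover, $f_i(z_i)=2\varepsilon$ and $f_i\le\varepsilon$ outside $A_i$.

On the supports of the $g_i$, the gap $\Delta_{f_0}$ equals $\varepsilon$. Hence

$$\sum_i\sum_{|a|\le m}(\partial^ag_i)^2\le C\varepsilon h^{-2m}\Delta_{f_0}.$$

By (2) and (15), for small $\eta$,

$$\frac1M\sum_i\mathrm{KL}_i\le C\varepsilon h^{d-2m}R_T(f_0)\le C\eta\,\rho^{1+\alpha}R_T(\mathcal F')\le C\eta\le\frac18.$$

Lemma 9 gives $R_T(\mathcal F)\ge\eta T\rho/2$, which is the second inequality of Theorem 1(b). ∎
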